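# Certifying MDP Abstractions from Data: When the Sample Size Need Not Grow with the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many simulated transitions are needed to certify a stochastic bisimulation function between a network of $M$ unknown, possibly all different, subsystems and its quantized finite Markov decision process (MDP). The coupling is known, the local state–disturbance sets are bounded and $q$-dimensional, and the simulator can reuse a noise realization. The local dissipation residuals are assumed bounded, Lipschitz in mean, and $a$-Hölder for each noise value, with known constants and $a\in[0,1]$. The task is to certify, with confidence $1-\beta$, an offset per subsystem within $\epsilon$ of the best one that dissipativity yields in a given template. For prescribed supply rates and $s:=q+2-2a>2$, we show that the optimal non-adaptive sample size *for the whole network* has order
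$$\epsilon^{-s}\Big(\ln\tfrac1\beta+\min\big\{M,\ln\tfrac1\beta\big\}\ln\tfrac1\epsilon\Big),$$
for small $\epsilon,\beta$ and $M$ larger than the disturbance dimension. This stays bounded as $M\to\infty$, whereas the scenario approach of Lavaei (2023) uses order $M^2\beta^{-1}\epsilon^{-q-2}\ln(M/\beta)$ transitions. If bounded supply rates are optimized too, a size-independent bound persists on rings, lattices and bounded-degree planar graphs with bounded coupling weights. On general bounded-degree graphs it is impossible.

## 1. Introduction

Finite MDPs make it possible to synthesize controllers for continuous-state stochastic systems. The guarantees are transferred back by a *stochastic bisimulation function* (SBF). For a large network, an SBF can be assembled from *stochastic storage functions* (SStF) of the subsystems under a dissipativity condition [2]. When the dynamics are unknown, the inequalities defining such functions must be established from data. Scenario programs for this purpose were developed for single systems in [3, 4].

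The starting point of this paper is Lavaei's extension to networks [1, Theorems 5.1 and 6.1]. It certifies subsystem $i$ with confidence $1-\beta_i$, checks a matrix inequality afterwards, and obtains an SBF with confidence $1-\sum_i\beta_i$. Suppose that a total risk $\beta$ is split evenly and that the margins in the local test have order $\epsilon$. Each subsystem then needs order $\epsilon^{-q}\ln(M/\beta)$ points and $M/(\beta\epsilon^2)$ noise realizations per point. Using a grid and Hoeffding's inequality is a routine improvement, but its cost is still more than linear in $M$.

The contribution of this paper is to remove the growth in $M$ under structural conditions, and to show that some such condition is needed. The following table gives total numbers of transitions, with $s=q+2-2a$. The case $a=0$ corresponds to the regularity assumed in [1], and $a=1$ covers Lipschitz dynamics. When $s=2$, our upper bounds carry an extra factor $\ln^4(1/\epsilon)$.

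| Result | Setting | Order of the sample size |
|---|---|---|
| [1] | coupling checked afterwards | $M^2\beta^{-1}\epsilon^{-q-2}\ln\frac M\beta$ |
| Theorem 5.1 | any coupling, optimized supply rates | $\epsilon^{-s}(M\ln\frac1\epsilon+\ln\frac1\beta)$ |
| Theorem 6.2 | any coupling, prescribed supply rates | $\epsilon^{-s}\ln\frac1\epsilon\ln\frac1\beta$ |
| Corollary 6.4 | rings, lattices, bounded-degree planar graphs; optimized supply rates | polynomial in $1/\epsilon$, times $\ln\frac1\beta$ |

Theorem 7.1 shows that, for $s>2$, the smaller of the two middle bounds is optimal among non-adaptive procedures. Adaptivity can save at most a factor $\ln(1/\epsilon)$. Theorem 7.3 shows that the last row does not extend to all bounded-degree graphs.

The size-independent results certify the constants of an SBF, which suffices to bound the distance between trajectories. They do not identify the storage coefficients of subsystems that were never sampled. As in the theorems of [1], the cost of tabulating the MDP's transition probabilities is not counted.

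Data-driven abstractions are surveyed in [5]. Later compositional methods for deterministic networks impose a condition on a sum of local residuals, an idea also used here, and have data requirements linear in $M$ [6, 7]. Factored interval MDPs [8] reduce the number of probabilities to be estimated, but estimate them for every coordinate. To our knowledge, earlier methods take data from every subsystem unless subsystems are assumed identical, and no matching lower bounds were known for this problem.

Several tools come from elsewhere. Our local estimator is the multilevel method for parametric integration of Heinrich and Sindambiwe [9]. Our averaging over subsystems follows nested multilevel Monte Carlo [10, 11]; multilevel methods were applied to statistical model checking in [12]. Sampling blocks of a graph partition, and hiding information in long cycles, are ideas from property testing [13, 14]. The proof of Theorem 7.1 starts from the change-of-measure method for bandits [15].

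## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|\cdot\|_\infty$ for the supremum norm. A random variable $Y$ is *$v$-subgaussian* if $\mathbb Ee^{u(Y-\mathbb EY)}\le e^{u^2v/2}$ for all real $u$. We use two standard facts [16, Chapters 2 and 6].

* **(F1)** A function of independent variables that changes by at most $c_k$ when its $k$th argument is changed is $\frac14\sum_kc_k^2$-subgaussian.
* **(F2)** A $v$-subgaussian $Y$ satisfies $\mathbb P\{Y-\mathbb EY>h\}\le e^{-h^2/(2v)}$ for $h>0$. The largest absolute value of $K$ centered $v$-subgaussian variables has mean at most $\sqrt{2v\ln(2K)}$.

### 2.2. Subsystems and Their Interconnection

Subsystem $i\in\{1,\dots,M\}$ evolves as
$$x_i(k+1)=f_i\big(x_i(k),\nu_i(k),d_i(k),\varsigma_i(k)\big)\in X_i .$$
The state set $X_i\subset\mathbb R^n$ and the disturbance set $D_i\subset\mathbb R^p$ are Borel, with $n,p\ge1$. We put $q=n+p$ and assume that each $X_i\times D_i$ lies in a cube of side $\Delta$. The input set $U_i$ has at most $m$ elements. The measurable map $f_i$ and the law of $\varsigma_i$ are unknown, and the network noise is i.i.d. in time.

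The network is formed by $d=\mathcal Mx$, where $\mathcal M=(\mathcal M_{ij})$ is a known block matrix mapping $X=\prod_iX_i$ into $\prod_iD_i$. Its transition map is denoted by $f$.

A *query* specifies $i$, a point $(x,\nu,d)$ and a label $k$. It returns $f_i(x,\nu,d,\varsigma_{i,k})$. The variables $\varsigma_{i,k}$ are independent, have the law of $\varsigma_i$, and are not revealed. A label may be reused at several points, as in the empirical program of [1, Section 4]. A procedure is *non-adaptive* if it chooses all its queries, possibly at random, before seeing any answer.

### 2.3. Finite Markov Decision Processes

Fix finite sets $\hat X_i\subset X_i$ and $\hat D_i\subset D_i$ such that $\mathcal M$ maps $\hat X=\prod_i\hat X_i$ into $\prod_i\hat D_i$. Fix also quantizers $\mathcal P_i:X_i\to\hat X_i$ with $\|\mathcal P_i(x)-x\|\le\rho$. The finite MDP of subsystem $i$ has transition map $\hat f_i=\mathcal P_i\circ f_i$, so one query evaluates it. Interconnecting these MDPs by $\hat d=\mathcal M\hat x$ gives the network MDP, with transition map $\hat f$.

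## 3. Stochastic Storage and Bisimulation Functions

Fix $\gamma>0$ and $\alpha\in(0,1)$. We use the notions of [1], but measure the network offset per subsystem.

**Definition 3.1.** A function $\mathcal V$ on $X\times\hat X$ is an *SBF with offset* $\varpi\ge0$ if, for all $x,\hat x,\nu$,
$$\gamma\|x-\hat x\|^2\le\mathcal V(x,\hat x),\qquad \mathbb E\,\mathcal V\big(f(x,\nu,\varsigma),\hat f(\hat x,\nu,\varsigma)\big)\le\alpha\mathcal V(x,\hat x)+M\varpi .$$

Drive both systems by the same noise and the same causal input. Then $\mathcal V(x(k),\hat x(k))+(\mathcal T-k)M\varpi$ is a nonnegative supermartingale for $k\le\mathcal T$. This gives the usual closeness bound
$$\mathbb P\Big\{\max_{k\le\mathcal T}\tfrac1M\|x(k)-\hat x(k)\|^2\ge\delta^2\Big\}\le\frac{\mathcal V(x_0,\hat x_0)/M+\mathcal T\varpi}{\gamma\delta^2}.\tag{3.1}$$

A *template* assigns to each subsystem a function $\mathcal S_i(\theta,x,\hat x)$ and a symmetric supply matrix $\mathcal Z_i(\theta)$. Both are affine in a parameter $\theta$ from a compact box in $\mathbb R^c$. The template also specifies a compact subset $\Theta_i$ of this box on which $\mathcal S_i\ge\gamma\|x-\hat x\|^2$. This condition does not involve the dynamics.

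For $w=((x,d),(\hat x,\hat d))$, define the *residual*
$$R_i(\theta,w,\nu,\varsigma)=\mathcal S_i\big(\theta,f_i(x,\nu,d,\varsigma),\hat f_i(\hat x,\nu,\hat d,\varsigma)\big)-\alpha\mathcal S_i(\theta,x,\hat x)-\begin{bmatrix}d-\hat d\\x-\hat x\end{bmatrix}^{\!\top}\!\mathcal Z_i(\theta)\begin{bmatrix}d-\hat d\\x-\hat x\end{bmatrix}$$
and its mean $\Upsilon_i=\mathbb ER_i$.

**Definition 3.2.** For $\theta\in\Theta_i$, the function $\mathcal S_i(\theta,\cdot,\cdot)$ is an *SStF with offset* $\varpi_i\ge0$ if $\Upsilon_i(\theta,w,\nu)\le\varpi_i$ for all $w,\nu$. The least such offset is
$$r_i(\theta)=\max\Big\{0,\ \sup_{w,\nu}\Upsilon_i(\theta,w,\nu)\Big\}.$$

For $e\in\mathbb R^{Mn}$, put
$$\mathcal Q_i(\theta_i,e)=[(\mathcal Me)_i;e_i]^\top\mathcal Z_i(\theta_i)[(\mathcal Me)_i;e_i].$$
The compositional matrix inequality of [1, 2] reads
$$\sum_{i=1}^M\mathcal Q_i(\theta_i,e)\le0\qquad\text{for all }e\in\mathbb R^{Mn}.\tag{3.2}$$
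Let $\Theta$ be the set of $\boldsymbol\theta\in\prod_i\Theta_i$ satisfying (3.2). It is compact, and we assume it is nonempty. We call the template *decoupled* if $\Theta=\prod_i\Theta_i$. This is the case when supply matrices satisfying (3.2) are prescribed and each subsystem has its own free storage coefficients.

The next lemma is the computation behind [1, Theorem 6.1].

**Lemma 3.3.** Let $\boldsymbol\theta\in\prod_i\Theta_i$ and $\tau\ge0$ satisfy $\sum_i\mathcal Q_i(\theta_i,x-\hat x)\le M\tau$ on $X\times\hat X$. Then $\mathcal V_{\boldsymbol\theta}=\sum_i\mathcal S_i(\theta_i,x_i,\hat x_i)$ is an SBF with offset $\frac1M\sum_ir_i(\theta_i)+\tau$.

*Proof.* The local lower bounds add up to $\gamma\|x-\hat x\|^2$. For the second condition, add the inequalities $\Upsilon_i\le r_i(\theta_i)$ at $d=\mathcal Mx$ and $\hat d=\mathcal M\hat x$. The supply terms sum to $\sum_i\mathcal Q_i(\theta_i,x-\hat x)$. ∎

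With full knowledge of the models, the best offset obtainable by composing SStFs from the template under (3.2) is therefore
$$\varpi^\star=\min_{\boldsymbol\theta\in\Theta}\frac1M\sum_{i=1}^Mr_i(\theta_i).$$

Write $|w-w'|=\|w-w'\|_\infty/\Delta$. The following assumption is in force throughout.

**Assumption 3.4.** There are known constants $\mathscr L\ge1$ and $a\in[0,1]$ such that, for all $i,\nu,\varsigma$, all $\theta$ in the parameter box, and all $w\ne w'$,
$$|R_i|\le\mathscr L,\qquad|\Upsilon_i(w)-\Upsilon_i(w')|\le\mathscr L|w-w'|,\qquad|R_i(w)-R_i(w')|\le\mathscr L|w-w'|^a .$$

**Remark 3.5.** For $a=0$, the third condition follows from the first after doubling $\mathscr L$. The first holds whenever $\mathcal S_i$ is Lipschitz in $x$, since the sets are bounded. Lipschitz continuity in $(\hat x,\hat d)$ is automatic on a finite set, with a constant depending on the grid. Thus $a=0$ covers the regularity assumed in [1, Theorem 5.1], for bounded parameters.

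If $\mathcal S_i$ is Lipschitz and $f_i$ is Lipschitz in $(x,d)$ uniformly in $\varsigma$, one can take $a=1$. This includes Lipschitz systems with additive noise. If abstract points are also at least $\rho$ apart, quantization raises the Lipschitz constant of $f_i$ on these points by at most $2$. In that case $\mathscr L$ does not grow as the grid is refined.

**Definition 3.6.** An *$(\epsilon,\beta)$-certifier* makes queries and outputs a number $\hat\varpi$. For every network satisfying Assumption 3.4, the following must both hold with probability at least $1-\beta$:

1. $\mathcal V_{\boldsymbol\theta}$ is an SBF with offset $\hat\varpi$ for some $\boldsymbol\theta\in\prod_i\Theta_i$;
2. $\hat\varpi\le\varpi^\star+\epsilon$.

To use (3.1), one does not need to know $\boldsymbol\theta$. The initial value is at most $\sum_i\max_{\Theta_i}\mathcal S_i(\cdot,x_{0i},\hat x_{0i})$, which is known. It is zero if $x_0=\hat x_0$ and the storage functions vanish on the diagonal.

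From now on $\epsilon,\beta\in(0,1/2]$ and
$$s=q+2-2a\ge2,\qquad \Gamma(\epsilon)=\begin{cases}\epsilon^{-s},&s>2,\\ \epsilon^{-2}\ln^4(1/\epsilon),&s=2.\end{cases}$$
The case $s=2$ occurs only for $n=p=a=1$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $q,m,c,a,\mathscr L$.

## 4. Data-Driven Construction of SStF

We estimate the function $r_i$ by the multilevel principle of [9]: many noise realizations are used on coarse grids and few on fine grids.

At level $\ell\ge0$, divide the cube containing $X_i\times D_i$ into $2^{q\ell}$ dyadic cells, so that the partitions are nested. Select a point of $X_i\times D_i$ in each cell meeting that set. Do the same for $\hat X_i\times\hat D_i$. Let $\pi_\ell$ replace the two components of $w$ by their selected points. Then $\pi_\ell$ takes at most $4^{q\ell}$ values, and
$$|w-\pi_\ell w|\le2^{-\ell},\qquad|\pi_\ell w-\pi_{\ell-1}w|\le2^{1-\ell},\qquad\pi_\ell\pi_j=\pi_\ell\quad(\ell\le j).$$
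Suppressing the other arguments, define $H_0(w)=R_i(\pi_0w)$ and $H_\ell(w)=R_i(\pi_\ell w)-R_i(\pi_{\ell-1}w)$. Assumption 3.4 gives
$$|H_\ell|\le2\mathscr L2^{-a\ell}.\tag{4.1}$$

Set
$$\lambda=2^{1-s/2},\qquad G_j=\sum_{k=0}^j\lambda^k,\qquad h_j=\mathscr L2^{-j},\qquad t_j=8\ln\big(2^{c+1}m4^{qj}\big)>4 .$$
For a *resolution* $j\ge0$ and an *effort* $t\ge t_j$, take
$$L_\ell=\big\lceil t\,G_j\,4^{j-a\ell}\lambda^{\ell-j}\big\rceil$$
fresh noise labels at each level $\ell\le j$. Denoting their realizations by $\varsigma^{\ell,k}$, define
$$\hat\Upsilon_i(\theta,w,\nu)=\sum_{\ell=0}^j\frac1{L_\ell}\sum_{k=1}^{L_\ell}H_\ell(\theta,w,\nu,\varsigma^{\ell,k}),\qquad\hat r_i(\theta)=\max\Big\{0,\max_{w,\nu}\hat\Upsilon_i(\theta,w,\nu)\Big\}.\tag{4.2}$$
The function $\hat r_i$ is convex and piecewise affine. The next lemma controls it uniformly on $\Theta_i$, so that $\theta$ may be chosen after seeing the data.

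**Lemma 4.1.**

(a) Computing $\hat r_i$ takes at most $6mtG_j^22^{sj}$ queries.

(b) $\mathbb E\|\hat r_i-r_i\|_\infty\le2h_j$.

(c) Let $\hat r_i$, $i\in B$, be computed independently with the same $j$ and $t$. Suppose that a functional $F$ satisfies $|F(\phi)-F(\phi')|\le|B|^{-1}\sum_{i\in B}\|\phi_i-\phi_i'\|_\infty$. Then $F((\hat r_i)_{i\in B})$ is $4h_j^2/(t|B|)$-subgaussian.

*Proof.* (a) For one label, the values of $R_i$ at all pairs of selected points, and for all $\theta$, are determined by the transitions from the individual points. A label at level $\ell$ therefore costs at most $2m(2^{q\ell}+2^{q(\ell-1)})\le3m2^{q\ell}$ queries. Rounding up at most doubles $L_\ell$. Since $2^{q\ell}4^{j-a\ell}=2^{sj}\lambda^{2(j-\ell)}$, the total is at most
$$6mtG_j2^{sj}\sum_{\ell=0}^j\lambda^{j-\ell}=6mtG_j^22^{sj}.$$

(b) By (4.1), changing one realization at level $\ell$ changes $\hat\Upsilon_i$ uniformly by at most $c_\ell=4\mathscr L2^{-a\ell}/L_\ell$. Moreover,
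$$\frac14\sum_\ell L_\ell c_\ell^2=4\mathscr L^2\sum_\ell\frac{4^{-a\ell}}{L_\ell}\le\frac{4h_j^2}{tG_j}\sum_\ell\lambda^{j-\ell}=\frac{4h_j^2}t.\tag{4.3}$$
By telescoping and (F1), the difference $\hat\Upsilon_i(\theta,w,\nu)-\Upsilon_i(\theta,\pi_jw,\nu)$ is centered and $4h_j^2/t$-subgaussian.

This difference depends on $w$ only through $\pi_jw$. It is affine in $\theta$, so its absolute value is largest at a vertex of the box. Its supremum norm is thus a maximum over at most $2^cm4^{qj}$ variables. By (F2), the mean of this maximum is at most $h_j\sqrt{t_j/t}\le h_j$. Finally, replacing $\pi_jw$ by $w$ changes $\Upsilon_i$ by at most $h_j$.

(c) Changing one realization at level $\ell$ changes $F$ by at most $c_\ell/|B|$. Apply (F1) and (4.3). ∎

## 5. Data-Driven Guarantee for SBF Construction

We first sample every subsystem and construct the SBF explicitly. Let $J$ be the least integer with $h_J\le\epsilon/6$. Then
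$$G_J^4\,2^{sJ}=O(\Gamma(\epsilon)),\qquad t_J=O(\ln(1/\epsilon)).\tag{5.1}$$

**Theorem 5.1.** Let Assumption 3.4 hold.

(a) For one subsystem, compute (4.2) with $j=J$ and $t=\max\{t_J,8\ln(1/\beta)\}$. This takes $O(\Gamma(\epsilon)\ln\frac1{\epsilon\beta})$ queries. With probability at least $1-\beta$, every $\theta\in\Theta_i$ gives an SStF with offset $\hat r_i(\theta)+\epsilon/2$, and this offset is at most $r_i(\theta)+\epsilon$.

(b) For the network, compute (4.2) independently for all $i$, with $j=J$ and $t=\max\{t_J,8\ln(1/\beta)/M\}$. Let $\hat{\boldsymbol\theta}$ attain
$$\hat\psi=\min_{\boldsymbol\theta\in\Theta}\frac1M\sum_i\hat r_i(\theta_i).\tag{5.2}$$
The output $\hat\varpi=\hat\psi+\epsilon/2$ defines an $(\epsilon,\beta)$-certifier, with SBF $\mathcal V_{\hat{\boldsymbol\theta}}$. The total number of queries is
$$O\Big(\Gamma(\epsilon)\big(M\ln\tfrac1\epsilon+\ln\tfrac1\beta\big)\Big).$$

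*Proof.* For (b), let $F=\frac1M\sum_i\|\hat r_i-r_i\|_\infty$. Lemma 4.1 and (F2) give
$$\mathbb P\{F>3h_J\}\le e^{-tM/8}\le\beta .$$
Otherwise $F\le\epsilon/2$, and so
$$\frac1M\sum_ir_i(\hat\theta_i)\le\hat\psi+\frac\epsilon2\le\varpi^\star+\epsilon .$$
Lemma 3.3 with $\tau=0$ gives the SBF. The query count follows from Lemma 4.1(a) and (5.1). For (a), apply the same tail bound to $F=\|\hat r_i-r_i\|_\infty$. ∎

At fixed local effort $t_J$, the confidence is at least $1-e^{-t_JM/8}$, which *increases* with $M$. Condition (3.2) is enforced within (5.2), so there is no subsequent test that could fail. The program is convex whenever the sets $\Theta_i$ are.

## 6. Compositional Certification of SBF from Sampled Subsystems

The network offset is an average over subsystems, which suggests sampling only some of them. The obstacle is that (3.2) ties their parameters together. We therefore optimize over one block of subsystems at a time and bound the cost of combining the solutions.

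**Definition 6.1.** Let $\mathscr B$ be a partition of $\{1,\dots,M\}$, and let $B(i)$ be the block containing $i$. The partition has *defect at most* $\tau\ge0$ if, for every choice of $\boldsymbol\theta^B\in\Theta$ for $B\in\mathscr B$,
$$\sum_i\mathcal Q_i\big(\theta_i^{B(i)},x-\hat x\big)\le M\tau\qquad\text{on }X\times\hat X .$$

The defect does not depend on the unknown dynamics. For a decoupled template, the partition into singletons has defect $0$. We can now state the main result.

**Theorem 6.2.** Let Assumption 3.4 hold. Suppose that a partition with blocks of size at most $b$ has defect at most $\tau$. Then there is a non-adaptive $(\epsilon+\tau,\beta)$-certifier making
$$O\Big(b\,\Gamma(\epsilon)\ln\tfrac1\epsilon\,\ln\tfrac1\beta\Big)$$
queries in total, for every $M$. For a decoupled template and any coupling, this holds with $b=1$ and $\tau=0$.

*Proof.* **Step 1: reduction to an average over blocks.** Define
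$$\Phi_B=\min_{\boldsymbol\theta\in\Theta}\frac1{|B|}\sum_{i\in B}r_i(\theta_i)\in[0,\mathscr L],\qquad\Phi=\sum_{B\in\mathscr B}\frac{|B|}M\Phi_B .$$
A minimizer for $\varpi^\star$ is feasible in every block problem, so $\Phi\le\varpi^\star$. Now choose a minimizer $\boldsymbol\theta^B$ for each block and set $\theta_i^\circ=\theta_i^{B(i)}$. By Lemma 3.3, $\mathcal V_{\boldsymbol\theta^\circ}$ is an SBF with offset $\Phi+\tau$.

It suffices to find $\hat\psi$ with
$$\mathbb P\{|\hat\psi-\Phi|>\epsilon/2\}\le\beta.\tag{6.1}$$
Indeed, outside this event the output $\hat\varpi=\hat\psi+\epsilon/2+\tau$ lies between $\Phi+\tau$ and $\varpi^\star+\epsilon+\tau$.

**Step 2: one block.** Let $\hat\Phi_{B,j}$ be defined like $\Phi_B$, using independent estimates (4.2) of resolution $j$ and effort $t_j$. Only subsystems in $B$ are queried. The minimum defining $\Phi_B$ satisfies the hypothesis of Lemma 4.1(c). Hence
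$$|\mathbb E\hat\Phi_{B,j}-\Phi_B|\le2h_j,\qquad\hat\Phi_{B,j}\text{ is }h_j^2\text{-subgaussian}.\tag{6.2}$$

**Step 3: random blocks.** Let $B$ be the block of a uniformly random subsystem, so that $\mathbb E\Phi_B=\Phi$. Put
$$Y_0=\hat\Phi_{B,0},\qquad Y_j=\hat\Phi_{B,j}-\hat\Phi_{B,j-1}\quad(j\ge1).$$
The two terms of $Y_j$ use the same block and independent data. By (6.2), conditionally on $B$, the variable $Y_j$ is $5h_j^2$-subgaussian and its mean lies in $[-6h_j,6h_j]$. By (F1), this conditional mean is $36h_j^2$-subgaussian. Conditioning in the moment generating function shows that $Y_j$ is $41h_j^2$-subgaussian.

For $0\le j\le J$, average
$$N_j=\big\lceil82\ln(2/\beta)\,G_J\,4^{J-j}\lambda^{j-J}\big\rceil$$
copies of $Y_j$, using a fresh random block and fresh labels for each copy. Let $\hat\psi$ be the sum of these averages. By telescoping and (6.2), $|\mathbb E\hat\psi-\Phi|\le2h_J$. Also, $\hat\psi$ is subgaussian with parameter
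$$\sum_{j=0}^J\frac{41h_j^2}{N_j}\le\frac{h_J^2}{2\ln(2/\beta)}.$$
By (F2), $|\hat\psi-\mathbb E\hat\psi|\le h_J$ with probability at least $1-\beta$. Since $3h_J\le\epsilon/2$, this proves (6.1).

**Step 4: cost.** By Lemma 4.1(a), one copy of $Y_j$ costs at most $12bmt_JG_J^22^{sj}$ queries. Since $4^{J-j}2^{sj}=2^{sJ}\lambda^{2(J-j)}$, the total is at most
$$12\cdot164\;bm\,t_JG_J^3\,2^{sJ}\ln(2/\beta)\sum_{j=0}^J\lambda^{J-j}=1968\,bm\,t_JG_J^4\,2^{sJ}\ln(2/\beta).$$
Apply (5.1). All blocks and queries can be drawn in advance, so the procedure is non-adaptive. ∎

When supply matrices are free, the defect is controlled by the coupling between blocks.

**Lemma 6.3.** Suppose that $\|\mathcal Z_i\|\le\zeta$ on $\Theta_i$ and $\sum_j\|\mathcal M_{ij}\|\le g$ for all $i$. Then every partition has defect at most
$$\zeta n\Delta^2(2+3g)\cdot\frac1M\sum_i\kappa_i,\qquad\text{where }\kappa_i=\sum_{j\notin B(i)}\|\mathcal M_{ij}\| .$$

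*Proof.* Let $e=x-\hat x$, so that $\|e_i\|\le\sqrt n\Delta$. Let $e^B$ agree with $e$ on $B$ and vanish elsewhere. Condition (3.2) for $\boldsymbol\theta^B$ at $e^B$ gives
$$\sum_{i\in B}\mathcal Q_i(\theta_i^B,e)\le\sum_{i\in B}\big[\mathcal Q_i(\theta_i^B,e)-\mathcal Q_i(\theta_i^B,e^B)\big]-\sum_{i\notin B}\mathcal Q_i(\theta_i^B,e^B).$$
For $i\in B$, the two vectors entering the quadratic form have norm at most $(1+g)\sqrt n\Delta$ and differ by at most $\kappa_i\sqrt n\Delta$. The bracket is therefore at most $2\zeta(1+g)n\Delta^2\kappa_i$. For $i\notin B$,
$$|\mathcal Q_i(\theta_i^B,e^B)|\le\zeta n\Delta^2\Big(\sum_{j\in B}\|\mathcal M_{ij}\|\Big)^2\le\zeta n\Delta^2g\sum_{j\in B}\|\mathcal M_{ij}\| .$$
Summing over all blocks proves the claim. ∎

The *coupling graph* joins $i\ne j$ whenever $\mathcal M_{ij}$ or $\mathcal M_{ji}$ is nonzero.

**Corollary 6.4.** Under Assumption 3.4 and the bounds of Lemma 6.3, there is a non-adaptive $(\epsilon,\beta)$-certifier making $O(\epsilon^{-k}\Gamma(\epsilon)\ln\frac1\epsilon\ln\frac1\beta)$ queries if the coupling graph is one of the following:

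* a ring, with $k=1$;
* a subgraph of the lattice $\mathbb Z^k$;
* a planar graph of bounded degree, with $k=2$.

The constant also depends on $\zeta,g,\Delta,k$ and the degree bound, but not on $M$.

*Proof.* In each case we find blocks of size $O(l^k)$ with $\frac1M\sum_i\kappa_i=O(1/l)$, for any integer $l\ge1$.

Cut a ring into $\lceil M/l\rceil$ arcs of length at most $l$, keeping it whole if $M\le l$. In a lattice, a uniformly shifted tiling by cubes of side $l$ cuts each edge with probability $1/l$, so some shift works. A planar graph has a set of $O(M/l)$ vertices whose removal leaves components of size at most $l^2$ [17]; take these components and the removed singletons as blocks.

By Lemma 6.3, some $l=O(1/\epsilon)$ gives defect at most $\epsilon/2$. Apply Theorem 6.2 with $\epsilon/2$. ∎

**Remark 6.5.** One may try $l$ templates or values of $\alpha$ on the same data by replacing $\beta$ with $\beta/l$. If each template consists of one parameter vector, the selected SBF is explicit. In particular, a parameter common to all subsystems can be selected from a net of size $O(\epsilon^{-c})$ at a cost independent of $M$, even when the dynamics all differ.

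## 7. Lower Bounds on the Required Data

### 7.1. Prescribed Supply Rates

The first lower bound already holds for a single quadratic storage function.

**Theorem 7.1.** Fix $n,p\ge1$, $a\in[0,1]$, $\alpha\in(0,1)$, and a finite local grid in $[0,1]^n$ containing $0$. There are $\mathscr L,c_0,\epsilon_0>0$ with the following property. For every $M\ge p+1$ there is a coupling such that, for the template $\mathcal S_i=\|x-\hat x\|^2$, $\mathcal Z_i=0$, $\gamma=1$, and all $\epsilon\le\epsilon_0$, $\beta\le1/8$:

(a) every $(\epsilon,\beta)$-certifier makes at least $c_0\epsilon^{-s}\ln\frac1\beta$ queries in expectation on some network;

(b) every non-adaptive one makes at least $c_0\epsilon^{-s}\min\{M,\ln\frac1\beta\}\ln\frac1\epsilon$ queries in expectation on the same network.

*Proof.* **Construction.** Take $X_i=[0,1]^n$, $D_i=[0,1]^p$, a single input, and nearest-point quantization. Let $d_i$ consist of the first coordinates of $x_{i+1},\dots,x_{i+p}$, with indices modulo $M$. Let $\hat D_i$ be the corresponding finite set.

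Form $M_0=\lfloor M/(p+1)\rfloor$ disjoint groups of $p+1$ consecutive subsystems. Call the first member of each group its *leader*.

Choose $\eta\in(0,1/2]$ so that all nonzero grid points have norm greater than $4\eta$. Put $\chi(x)=\min\{\eta,\operatorname{dist}(x,\hat X_i)\}$, so that $\chi(x)=\|x\|$ when $\|x\|\le\eta$. Let $\eta'=\eta/(2\sqrt n)$.

For an integer $1/u\ge2$, divide $[\eta',2\eta']^q$ into $K=u^{-q}$ equal cubes. Let $\phi_k$ be the tent function in the maximum norm that equals $1$ at the center of cube $k$ and vanishes outside its interior. With $\mathbf e_1$ the first unit vector, define
$$f_i(x,d,\varsigma)=\sqrt{\alpha(1+\xi_i)}\,\chi(x)\,\mathbf e_1,\qquad\xi_i=\begin{cases}\frac12u^a\sum_{k=1}^K\varsigma^{(k)}\phi_k(x,d),&i\text{ a leader},\\0,&\text{otherwise}.\end{cases}$$
The noise components $\varsigma^{(k)}$ are independent signs. For an *unmarked* leader they are all unbiased. For a leader *marked at $k$*, the sign $\varsigma^{(k)}$ instead has mean $\mu=u^{1-a}/2$.

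Since $\|f_i\|<2\eta$, we have $\hat f_i=0$ and
$$R_i=\alpha\big[(1+\xi_i)\chi(x)^2-\|x-\hat x\|^2\big].$$
For two points $z,z'$ of $X_i\times D_i$,
$$|\xi_i(z)-\xi_i(z')|\le u^a\min\Big\{1,\frac{\|z-z'\|_\infty}{\eta'u}\Big\}\le\Big(\frac{\|z-z'\|_\infty}{\eta'}\Big)^a .$$
The mean of $\xi_i$ is $0$ or $u\phi_k/4$, which is $1/(2\eta')$-Lipschitz. Thus Assumption 3.4 holds with $\mathscr L$ independent of $u$ and $M$.

**Reduction to testing.** If no leader is marked, then $\Upsilon_i\le0$ for all $i$, so $\varpi^\star=0$. Denote the law under this network by $\mathbb P_0$.

Suppose instead that at least $M_0/4$ leaders are marked. For each marked leader, let $(x^*,d^*)$ be the center of its marked cube. Place the leader at $x^*$ and the next $p$ subsystems at $d_1^*\mathbf e_1,\dots,d_p^*\mathbf e_1$. Set all other states and $\hat x$ to zero. Each marked leader then has $\Upsilon_i\ge\alpha\eta'^2u/4$, and every other subsystem has $\Upsilon_i=0$. Since $M_0\ge M/(2(p+1))$, every valid offset is at least $c_1u$, where $c_1=\alpha\eta'^2/(32(p+1))$.

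Take $1/u=\lfloor c_1/(2\epsilon)\rfloor$, with $\epsilon_0$ small enough, and let $A=\{\hat\varpi\le\epsilon\}$. Then $\mathbb P_0(A)\ge1-\beta$. On any network with at least $M_0/4$ marks, $A$ has probability at most $\beta$.

We may assume that a query to a leader in cube $k$ reveals the sign $\varsigma^{(k)}$ for its label. This sign determines the answer, and other queries carry no information. Let $T_{ik}$ count the distinct labels used in cube $k$ of leader $i$, and let $T$ be the total number of queries. We may assume $\mathbb E_0T<\infty$. We will use the bound $\operatorname{kl}(y,y')\ge y\ln(1/y')-\ln2$ for the binary relative entropy.

**(a)** Let $\mathbb P_k$ be the law when all leaders are marked at $k$. Each new sign observed in cube $k$ contributes relative entropy $-\frac12\ln(1-\mu^2)\le\mu^2$. The chain rule and data processing [15, Lemma 1] give
$$\mu^2\,\mathbb E_0\sum_iT_{ik}\ge\operatorname{kl}\big(\mathbb P_0(A),\mathbb P_k(A)\big)\ge\tfrac12\ln\tfrac1\beta .$$
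Sum over $k$ and use $K\mu^{-2}=4u^{-s}$.

**(b)** Mark each leader independently with probability $1/2$, at a uniformly random cube. Let $\bar{\mathbb P}$ be the resulting mixture. Put $l=\min\{M_0,\ln(1/\beta)\}$. By symmetry and Hoeffding's inequality, fewer than $M_0/4$ leaders are marked with probability at most $\min\{1/2,e^{-M_0/8}\}$. Hence $\bar{\mathbb P}(A)\le\min\{5/8,2e^{-l/8}\}$. Pinsker's inequality and the bound on $\operatorname{kl}$ give
$$\operatorname{KL}(\mathbb P_0\|\bar{\mathbb P})\ge\max\Big\{\frac18,\ \frac{7l}{64}-2\ln2\Big\}\ge\frac l{200}.\tag{7.1}$$

For an upper bound, condition on the list of queries. The leaders' observations are independent under both laws, so their relative entropies add. The likelihood ratio for leader $i$ is $\frac12+\frac1{2K}\sum_kW_{ik}$, where $W_{ik}$ is the product of $1+\mu\varsigma^{(k)}$ over the signs observed in cube $k$. Under $\mathbb P_0$, the $W_{ik}$ are independent, with mean $1$ and variance at most $e^{\mu^2T_{ik}}-1$.

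Call cube $k$ *heavy* for $i$ if $\mu^2T_{ik}>\ln K$, and *light* otherwise. Let $K_i$ be the number of heavy cubes. Dropping them lowers the likelihood ratio to
$$W_i=\frac12+\frac1{2K}\sum_{k\text{ light}}W_{ik}\ge\frac12,\qquad\text{with}\quad1-\mathbb E_0W_i=\frac{K_i}{2K}\le\frac12 .$$
For $y\ge1/2$ we have $-\ln y\le(1-y)+2(1-y)^2$. The relative entropy for leader $i$ is therefore at most
$$\mathbb E_0[-\ln W_i]\le\frac{K_i}K+\frac1{2K^2}\sum_{k\text{ light}}\big(e^{\mu^2T_{ik}}-1\big)\le\frac{\mu^2}{K\ln K}\sum_kT_{ik}.$$
The last step uses the definition of a heavy cube and the inequality $e^y-1\le yK/\ln K$ on $[0,\ln K]$.

Summing over leaders and averaging over query lists gives $\operatorname{KL}(\mathbb P_0\|\bar{\mathbb P})\le\mu^2\mathbb E_0T/(K\ln K)$. Together with (7.1), this yields $\mathbb E_0T\ge\frac q{50}\,l\,u^{-s}\ln(1/u)$, which proves (b). ∎

**Corollary 7.2.** Fix the local constants, with $s>2$ and $\mathscr L$ sufficiently large. For $M\ge p+1$, $\epsilon\le\epsilon_0$ and $\beta\le1/8$, the optimal number of non-adaptive queries, in the worst case over networks with decoupled templates, is within constant factors of
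$$\epsilon^{-s}\Big(\ln\tfrac1\beta+\min\big\{M,\ln\tfrac1\beta\big\}\ln\tfrac1\epsilon\Big).$$

*Proof.* For the upper bound, use Theorem 5.1 if $M\le\ln(1/\beta)$ and Theorem 6.2 otherwise. For the lower bound, average the two bounds of Theorem 7.1. ∎

### 7.2. Free Supply Rates

We next show that bounded degree alone cannot replace the hypotheses on the graph in Corollary 6.4.

**Theorem 7.3.** There are arbitrarily large couplings with bounded degree and bounded weights for which the following holds. The subsystems are scalar, linear and noise-free. The template has fixed quadratic storage and free bounded supply matrices, and Assumption 3.4 holds with $a=1$ and an absolute constant $\mathscr L$. Every $(10^{-6},1/8)$-certifier, adaptive or not, queries at least $M^{1/200}$ distinct subsystems in the worst case.

*Proof.* Let $k=10^4$ and $\rho=10^{-6}$. For every $l\ge1$, there is a $k$-regular graph of girth greater than $2l$ with $n_0\le k^{2l+1}$ vertices [18]. Place a subsystem on each vertex and each edge, so that $M=n_0(1+k/2)\le k^{2l+2}$. All limits below are as $l\to\infty$.

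Take $X_i=[-1,1]$, $D_i=X_i^2$, $\hat X_i=\rho\mathbb Z\cap X_i$, $\hat D_i=\hat X_i^2$, and nearest-point quantization. A vertex has $d_v=0$ and $f_v=0$. An edge $uv$, with a fixed orientation, has $d_{uv}=(x_u,x_v)$ and
$$f_{uv}(x,d)=\frac{d^{(1)}+\sigma_{uv}d^{(2)}}{\sqrt{2k}},$$
where the sign $\sigma_{uv}$ is unknown. Let $\alpha=1/2$, $\gamma=1$ and $\mathcal S_i=(x-\hat x)^2$. Allow all symmetric supply matrices with entries in $[-1,1]$. Assumption 3.4 holds by Remark 3.5. Let $A_\sigma$ be the signed adjacency matrix.

**Uniform signs admit a small offset.** Suppose that the signs are independent and unbiased. For $\omega,\omega'\in\{\pm1\}^{n_0}$, the variable $\omega^\top A_\sigma\omega'$ is centered and $2kn_0$-subgaussian. All these variables are thus at most $3\sqrt k\,n_0$, except with probability $4^{n_0}e^{-9n_0/4}=o(1)$. On this event, semidefinite duality and Grothendieck's inequality, whose real constant is less than $2$ (see [19]), give
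$$\min\Big\{\sum_vy_v:\operatorname{diag}(y)\succeq A_\sigma\Big\}=\max\big\{\operatorname{tr}(A_\sigma Y):Y\succeq0,\ Y_{vv}=1\big\}\le6\sqrt k\,n_0 .$$
Both programs are strictly feasible, so optimal solutions exist and satisfy $(\operatorname{diag}(y)-A_\sigma)Y=0$. Hence $0\le y_v=(A_\sigma Y)_{vv}\le k$.

Choose the admissible supply rates
$$\mathcal Q_{uv}=\frac{(e_u+\sigma_{uv}e_v)^2}{2k},\qquad\mathcal Q_v=-\frac{k+y_v}{2k}\,e_v^2 .$$
Their sum is the quadratic form of $(A_\sigma-\operatorname{diag}(y))/(2k)$ in the vertex coordinates, so (3.2) holds. An edge has offset at most $4\rho+\rho^2\le5\rho$. A vertex has offset at most $2y_v/k$. Thus, with probability $1-o(1)$,
$$M(\varpi^\star+10^{-6})\le\Big(\frac{12}{\sqrt k}+\frac{5\rho k}2+10^{-6}\big(1+\tfrac k2\big)\Big)n_0<\frac{n_0}5 .$$

**Planted signs do not.** Now draw $\omega\in\{\pm1\}^{n_0}$ uniformly and put $\sigma_{uv}=\omega_u\omega_v\xi_{uv}$, where the $\xi_{uv}$ are independent signs of mean $1/2$. Consider the state with $x_v=\omega_v$, $x_{uv}=0$ and $\hat x=0$. There,
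$$\mathcal V(f,\hat f)-\alpha\mathcal V=\frac1k\sum_{uv}\xi_{uv}\ge\frac{n_0}5$$
with probability $1-o(1)$.

The event $\{M\hat\varpi<n_0/5\}$ must therefore have probability at least $7/8-o(1)$ under uniform signs, and at most $1/8+o(1)$ under planted signs.

**Few queries cannot distinguish the two laws.** Let $E$ be a set of at most $N$ edges, where $2N\le2^{l/4}$. The ratio of the planted to the uniform probability of a sign pattern on $E$ is
$$\mathbb E_\omega\prod_{uv\in E}\big(1+\tfrac12\sigma_{uv}\omega_u\omega_v\big)=\sum_C2^{-|C|}\prod_{uv\in C}\sigma_{uv}.$$
Here $C$ ranges over the subsets of $E$ in which every vertex has even degree. Each such subset is an edge-disjoint union of cycles.

By the girth bound, a path of length at most $l$ is determined by its endpoints. A cycle of length $j>2l$ is therefore determined by a sequence of $\lceil j/l\rceil\le2j/l$ vertices. Hence $E$ contains at most $(2N)^{2j/l}\le2^{j/2}$ cycles of length $j$. The ratio thus differs from $1$ by at most
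$$\exp\Big(\sum_{j>2l}2^{-j/2}\Big)-1=o(1),$$
uniformly over $E$ and the pattern.

Fix the internal randomness of a procedure that queries at most $N$ subsystems. It becomes a decision tree whose leaves are sign patterns on at most $N$ edges. Its output laws in the two cases therefore differ by $o(1)$ in total variation, so it is not a certifier for large $l$. A certifier must query more than $2^{l/4-1}$ subsystems. This exceeds $M^{1/200}$ for large $l$, because $M\le10^{8l+8}$. ∎

## 8. Case Study: Room Temperature Network

We illustrate the results analytically on the ring of rooms from [1], allowing each room to have its own coefficients and noise law. With saturation to a bounded temperature interval, room $i$ has the form
$$x_i^+=\operatorname{sat}\big(A_i(\nu_i)x_i+E_id_i+F_i(\nu_i)+\varsigma_i\big),\qquad d_i=x_{i-1}+x_{i+1}.$$
Here $n=p=1$. Any known bounds on $|A_i|$ and $|E_i|$ give Assumption 3.4 with $a=1$ for a Lipschitz template.

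Choose $\bar A,\bar E>0$ with $\alpha=\bar A+2\bar E<1$. Take $\mathcal S_i=(x-\hat x)^2$ and $\mathcal Z_i=\operatorname{diag}(\bar E/2,-2\bar E)$. Since $\|\mathcal M\|=2$, condition (3.2) holds for every $M$. By convexity,
$$\big(\bar A|x-\hat x|+\bar E|d-\hat d|+\rho\big)^2\le\bar A(x-\hat x)^2+\frac{\bar E}2(d-\hat d)^2+\frac{\rho^2}{1-\alpha}.$$
A room with $|A_i|\le\bar A$ and $|E_i|\le\bar E$ therefore has offset at most $\rho^2/(1-\alpha)$.

Suppose that an unknown fraction $\varphi$ of the rooms violates these two bounds. With confidence $1-\beta$, Theorem 6.2 returns a valid offset satisfying
$$\hat\varpi\le\frac{\rho^2}{1-\alpha}+\varphi\mathscr L+\epsilon .$$
It uses $O(\epsilon^{-2}\ln^5\frac1\epsilon\ln\frac1\beta)$ transitions, whatever the number of rooms. Optimizing a bounded supply matrix for each room costs at most one more factor $1/\epsilon$.

In comparison, the bound of [1] has order $M^2\beta^{-1}\epsilon^{-4}\ln(M/\beta)$. With the local sample sizes used there, its confidence is $1-2\cdot10^{-4}M$, which vanishes at $5000$ rooms. Our constants are not optimized, and we do not claim a numerical saving at $M=100$.

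## 9. Conclusion

For bounded residuals that are Lipschitz in mean, and a simulator with reusable noise, the offset per subsystem of a dissipativity-based SBF with prescribed supply rates can be certified from a number of transitions independent of the network size. For $s>2$, we determined the optimal non-adaptive sample size up to constants. With bounded coupling weights and free bounded supply rates, size independence persists on rings, lattices and bounded-degree planar graphs, but fails on general bounded-degree graphs. The exact logarithmic factors for adaptive procedures and for $s=2$ are not determined here.
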